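# On Generator Activation Functions for Adversarial Losses: A Necessary and Sufficient Condition for Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial loss is specified by three output activation functions: $f$ and $g$ train the discriminator, and $h$ trains the generator. In practice $h$ often differs from $g$, so the game is not zero-sum. The usual justifications of this choice assume an ideal discriminator. We drop that assumption and ask two questions: 1) Which functions $h$ make simultaneous gradient training converge globally? 2) For which $f$ and $g$ does such an $h$ exist? We answer both exactly for generators that learn a mixing distribution and discriminators with a linear output layer and weight decay. After a normalization, training converges on every realizable problem if and only if $y\,g'(y)\le h(y)\le -y\,f'(y)$ for all $y$. The same condition characterizes the absence of spurious equilibria for arbitrary generator families. The classic nonsaturating loss satisfies it, while the maximum likelihood generator loss and the hinge nonsaturating loss do not. For smooth $f$ and $g$, a convergent $h$ exists exactly when $f+g$ is unimodal about the discriminator's neutral output. For some pairs the minimax choice fails and the only convergent $h$ is not monotone.

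## 1 Introduction

A generative adversarial network (GAN) trains a generator against a discriminator that compares the data distribution $P_d$ with the model distribution $P_g$ (Goodfellow et al., 2014). Dong and Yang (2019) studied adversarial losses in the general form

$$\max_D\; V(D):=\mathbb E_{P_d}[f(D)]+\mathbb E_{P_g}[g(D)],\qquad \min_{P_g}\;\mathbb E_{P_g}[h(D)].\tag{1}$$

For $h=g$ and an unrestricted optimal discriminator, they found a large class of pairs $(f,g)$ that define a divergence. Their analysis does not cover convergence, limited discriminators or the third function $h$. Their experiments, however, treat $h$ as a free component: they cross two discriminator losses with three generator losses. This suggests looking for a rule that says which combinations are compatible.

**Question 1.** *Given $f$ and $g$, which functions $h$ make training converge globally when the discriminator has limited capacity and is trained at the same time as the generator?*

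**Question 2.** *For which pairs $(f,g)$ does such a function $h$ exist?*

Let $y^*$ be the neutral output of the discriminator, at which $f'(y^*)=-g'(y^*)\ne0$. In the model of Section 3, the answer to Question 1 is that $h$ must lie in a band:

$$(y-y^*)\,g'(y)\;\le\;\frac{g'(y^*)}{h'(y^*)}\big(h(y)-h(y^*)\big)\;\le\;-(y-y^*)\,f'(y).$$

Inside the band, training converges for every ratio of learning rates and every positive weight decay. No concavity is needed. If $h$ leaves the band anywhere, training can fail on a data space of three points. We also treat unregularized and stochastic training, and we show that crossing the upper edge near $y^*$ can cause endless mode hopping even for an unrestricted generator.

For Question 2, the band is nonempty exactly when $f+g$ is nondecreasing up to $y^*$ and nonincreasing after it. Every smooth pair in the class of Dong and Yang therefore admits a convergent generator loss, given by an explicit formula. The minimax loss $h=g$ need not be one.

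## 2 Related Work

One line of work studies $h\ne g$ with an ideal discriminator. Goodfellow (2014) and Poole et al. (2016) chose $h$ to target other divergences with a logistic discriminator. Arjovsky and Bottou (2017) and Shannon et al. (2020) identified the divergence that nonsaturating training then follows. Welfert et al. (2023) analyzed a two-parameter family of non-zero-sum losses, and Jolicoeur-Martineau (2018) compared generator losses empirically. The closest answer to Question 1 is that of Yi et al. (2023): given the exact density ratio, every $h$ with $h'<0$ yields a flow that decreases the Kullback–Leibler (KL) divergence. In our setting, monotonicity is neither necessary nor sufficient.

A second line studies training dynamics. Nagarajan and Kolter (2017) and Mescheder et al. (2018) proved local convergence results, and the latter also proved convergence of the nonsaturating flow for the two-parameter Dirac-GAN. Gemp and Mahadevan (2018) obtained global convergence for a linear-quadratic Wasserstein GAN with a modified algorithm. Guarantees based on mixtures and online learning concern zero-sum games (Arora et al., 2017; Kodali et al., 2017; Grnarova et al., 2018; Hsieh et al., 2019). We take the mixture model from these papers, and feature matching as the goal from Liu et al. (2017).

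Our energy function is the standard one for variationally stable games (see Mertikopoulos and Zhou, 2019), and the cross term used for rates comes from hypocoercivity (Villani, 2009). Our contribution is to reduce the decay of this energy to a pointwise condition on $(f,g,h)$ and to prove that the condition is necessary. We know of no earlier exact condition on the activation functions for global convergence.

## 3 Background

### 3.1 Output activation functions

We assume that $f,g,h:\mathbb R\to\mathbb R$ are locally Lipschitz, and $C^2$ outside a finite set of kinks. At a kink, $f'$ and $g'$ may take any value in the convex hull of the limits of nearby derivatives. We fix a point $y^*$, not a kink, with $f'(y^*)=-g'(y^*)\neq0$ and $h'(y^*)g'(y^*)>0$.

We may shift and reflect $y$, add constants, and multiply $(f,g)$ and $h$ by positive numbers. Hence we assume throughout that

$$y^*=0,\qquad f(0)=g(0)=h(0)=0,\qquad f'(0)=1,\qquad g'(0)=h'(0)=-1.\tag{2}$$

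### 3.2 Discriminators

The discriminator is $D(x)=\langle w,\phi(x)\rangle$, where $\phi$ is a measurable map from the data space into a separable Hilbert space. This covers linear models, kernel models and deep networks with a linear output layer. The hidden layers may be trained by any rule that satisfies, for some constant $B$,

$$\|\phi_t(x)\|\le B,\qquad \|\phi_t(x)-\phi_s(x)\|\le B|t-s|.$$

The output layer follows gradient ascent with weight decay $\lambda$:

$$\dot w=\mathbb E_{P_d}[f'(D)\phi]+\mathbb E_{P_g}[g'(D)\phi]-\lambda w-r.\tag{3}$$

Here $r$ is the gradient of an optional penalty, with $\langle w,r\rangle\ge0$ and $\|r\|\le B\|w\|$. The $R_1$, $R_2$ and squared one-side gradient penalties qualify when $\nabla_x\phi$ is bounded.

We measure the mismatch between data and model by

$$\Delta=\mathbb E_{P_d}[\phi]-\mathbb E_{P_g}[\phi].$$

Its norm is the maximum mean discrepancy for the current features. For the features of a characteristic kernel, $\Delta=0$ means $P_g=P_d$.

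### 3.3 Generators

The model distribution is a mixture $P_g=\int Q_z\,\theta(dz)$ of fixed components $Q_z$. The components may be generator networks. If $Q_z$ is the point mass at $z$, the generator is unrestricted. The mixing distribution follows the exponentiated gradient flow with relative learning rate $\eta>0$:

$$\partial_t\log\frac{d\theta_t}{d\theta_0}(z)=-\eta\big(\mathbb E_{Q_z}[h(D)]-\mathbb E_{P_g}[h(D)]\big).\tag{4}$$

An initialization $(w_0,\theta_0)$ is *admissible* if $P_d=\int Q_z\,\theta^*(dz)$ for some $\theta^*$ with $\mathrm{KL}(\theta^*\|\theta_0)<\infty$. For a finite mixture that can represent $P_d$, every $w_0$ and every $\theta_0$ with positive entries are admissible. A solution is a locally absolutely continuous trajectory on $[0,\infty)$ that satisfies (3) and (4) at almost every time.

## 4 Theoretical Results

All theorems are proved in Appendix A. Unless stated otherwise, $\lambda>0$ and $\eta>0$ are fixed and arbitrary.

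### 4.1 Desirable properties for adversarial losses

**Property 1 (No spurious equilibria).** *Take any bounded feature map, any data distribution, and any family of model distributions that contains it. If the right side of (3) vanishes and $P_g$ minimizes $\mathbb E_{P_g}[h(D)]$ over the family, then $\Delta=0$.*

**Property 2 (Global convergence).** *In every problem described in Section 3, every solution with an admissible initialization satisfies $\Delta_t\to0$.*

Property 1 puts no structure on the generator, so it applies to a single neural generator. It also requires only that the discriminator's output layer be stationary.

### 4.2 The band

Define the two slack functions

$$\alpha(y)=-y f'(y)-h(y),\qquad \beta(y)=h(y)-y g'(y).$$

We say that $h$ *lies in the band* if both are nonnegative away from the kinks, that is,

$$y\,g'(y)\le h(y)\le -y\,f'(y).\tag{5}$$

By continuity of $h$, (5) then also holds at the kinks, for every permitted value of the derivatives.

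Let $\Gamma(D)=\mathbb E_{P_g}[h(D)]-\mathbb E_{P_d}[h(D)]$. This is the amount by which the generator would lower its loss by switching to the data distribution. The definitions give

$$\Gamma(D)=\mathbb E_{P_d}[Df'(D)]+\mathbb E_{P_g}[Dg'(D)]+\mathbb E_{P_d}[\alpha(D)]+\mathbb E_{P_g}[\beta(D)].\tag{6}$$

The first two terms are the rate at which the discriminator gains by scaling up its output. Inside the band, the generator's incentive to move to the data is at least this rate.

### 4.3 Necessary and sufficient conditions

**Theorem 1 (Necessary condition).** *Suppose that (5) fails. Then there are distributions $P_d$ and $Q$ on at most three points, and one fixed feature, such that the following hold for the model $P_g=\theta P_d+(1-\theta)Q$ with $r=0$.*

1. *Training has a rest point with $P_g=Q$ and $\Delta\ne0$, at which the generator strictly prefers $Q$ to $P_d$.*
2. *Some admissible initialization converges to this rest point.*
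3. *If $f$ and $g$ are concave, the rest point is a strict Nash equilibrium and attracts a neighborhood of itself.*

*Fixed features can be added, preserving these conclusions, so that the discriminator can represent every function on the data space.*

**Theorem 2 (Sufficient condition).** *If (5) holds, then Properties 1 and 2 hold, and $w_t\to0$ from every admissible initialization. Suppose in addition that the features are fixed, the mixture is finite, the vectors $\mathbb E_{Q_z}[\phi]$ are affinely independent, and $\theta^*$ has positive entries. Then $(w_t,\theta_t)\to(0,\theta^*)$ exponentially fast.*

Together, the two theorems answer Question 1.

**Corollary 1.** *For each $\lambda>0$ and $\eta>0$, Property 1, Property 2 and condition (5) are equivalent.*

In particular, no fixed choice of learning rates or weight decay repairs a loss outside the band.

### 4.4 Unregularized and stochastic training

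When the inequalities are strict, the activation functions provide enough damping without any regularization.

**Theorem 3 (Unregularized training).** *Let $\lambda=0$ and $r=0$, let the features be fixed, and let $f$ and $g$ be $C^2$ on $\mathbb R$.*

1. *If both inequalities in (5) are strict for all $y\ne0$, then $\Delta_t\to0$ from every admissible initialization.*
2. *If $f''<0$ and $g''<0$ everywhere and (5) fails, then conclusions 1–3 of Theorem 1 hold for some problem on the real line with an affine discriminator.*

Next consider a mixture of $N$ components trained from samples. Start from $w_0=0$ and uniform $\theta_0$. At each step, draw fresh samples $x\sim P_d$, $\tilde x\sim P_g$ and $\tilde x_z\sim Q_z$ for each $z$, and set

$$\begin{aligned}
w_{t+1}&=(1-\gamma\lambda)w_t+\gamma\big(f'(D_t(x))\phi_t(x)+g'(D_t(\tilde x))\phi_t(\tilde x)\big),\\
\theta_{t+1}(z)&\propto\theta_t(z)\exp\big(-\gamma\eta\,h(D_t(\tilde x_z))\big).
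\end{aligned}$$

The features may be updated in any way with $\|\phi_t(x)\|\le B$ and $\|\phi_{t+1}(x)-\phi_t(x)\|\le B\gamma\|w_t\|$ for all $x$. Gradient steps on $V$ in the hidden layers have this size when the features are Lipschitz in their parameters. We no longer assume that the model can represent the data.

**Theorem 4 (Stochastic training).** *Suppose that (5) holds and that $f$ and $g$ are Lipschitz. Let $\tau$ be the total variation distance from $P_d$ to the nearest mixture. For $0<\gamma\le\min(1,1/\lambda)$,*

$$\frac1T\sum_{t<T}\mathbb E\|\Delta_t\|^2\le C\Big(\frac{1+\log N}{\gamma T}+\gamma+\tau^2\Big),$$

*where $C$ depends only on $f,g,h,\lambda,\eta$ and $B$.*

### 4.5 Unrestricted generators and arbitrary discriminators

Theorem 1 uses a generator with two components. One might hope that any decreasing $h$ becomes safe once the generator is unrestricted. The next theorem rules this out. Its hypothesis says that $h$ crosses the upper edge of the band at second order.

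**Theorem 5 (Mode hopping).** *Suppose that $h''(0)>-2f''(0)$. Let $P_d$ be uniform on the unit circle and let the generator be unrestricted. For every sufficiently large $\eta$, there are linear features for which training has a solution whose model density is positive, continuous, and rotates around the circle at a constant nonzero speed. Along this solution $\|\Delta_t\|$ is a positive constant.*

In the other direction, we can remove all structure from the discriminator and assume only that it does better than the constant $D=0$. A similar condition then appears.

**Theorem 6 (Arbitrary discriminators).** *The implication $V(D)>0\Rightarrow\Gamma(D)>0$ holds for all $P_d$, all $P_g$ and all bounded measurable $D$ if and only if $g\le h\le-f$.*

For concave $f$ and $g$, the tangent line inequalities give

$$y\,g'(y)\;\le\; g(y)\;\le\;-y\;\le\;-f(y)\;\le\;-y\,f'(y).\tag{7}$$

The minimax choice $h=g$ and the nonsaturating choice $h=-f$ are thus the smallest and largest generator losses that satisfy Theorem 6. Both lie in the band, as does the linear choice $h=-y$.

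### 4.6 Analyzing existing adversarial losses

Table 1 applies Corollary 1 to the ten losses of the form (1) that Dong and Yang tested. For the asymmetric loss we take $y^*=-1$, since its kink is at zero.

**Table 1.** Bands after the normalization (2).

| Discriminator loss | Band | Tested $h$ inside | Tested $h$ outside |
|---|---|---|---|
| Classic | $\lvert h+y\rvert\le y\tanh(y/2)$ | minimax, nonsaturating, linear | |
| Wasserstein | $h=-y$ | linear | |
| Least squares | $\lvert h+y\rvert\le 2y^2$ | $-f$ | |
| Hinge | $h=-y$ on $[-1,1]$; between $0$ and $-y$ elsewhere | minimax, linear | nonsaturating (logistic) |
| Absolute | $h=-y$ on $[-\frac12,\frac12]$; $\lvert h\rvert\le\lvert y\rvert$ elsewhere | $-f$ | |
| Asymmetric | $h=-y$ for $y\le1$; $\lvert h\rvert\le y$ elsewhere | linear | |

**The hinge nonsaturating loss.** This is the only one of the ten outside the band. Here $h(y)=-y+2\log\cosh(y/2)$, so both Theorem 1 and Theorem 5 apply. It also had the highest unregularized error rate of the ten in their study, 37.55%. This agreement is only suggestive: their experiment lies outside our model, and the classic nonsaturating loss also did poorly there, at 26.83%.

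**Generator losses that target other divergences.** With the classic discriminator, consider $h_a(y)=(1-e^{ay})/a$. Given an ideal discriminator, $a=1$ targets KL (maximum likelihood), $a=\frac12$ targets squared Hellinger, and $a=2$ and $a=-1$ target the two $\chi^2$ divergences. The limit $a=0$ targets reverse KL. The band forces $|h(y)|\le2|y|$, so only reverse KL converges globally.

The failure of maximum likelihood already occurs with ordinary logistic regression. Let $P_d=\delta_0$ and $Q(\pm1)=(6\mp\sqrt{15})/12$. The optimal affine discriminator is $D(x)=\log2+x\operatorname{arccosh}4$. Indeed, with $\sigma$ the sigmoid, $\sigma(-D(0))=\frac13$ and $Q(\pm1)\sigma(D(\pm1))=\frac16$, so both first-order conditions hold. But $\mathbb E_Q[e^D]=3$ and $\mathbb E_{P_d}[e^D]=2$, so the generator prefers $Q$ to the data.

**A sharp threshold.** With the classic discriminator, take $h(y)=-y+\rho\,y\tanh(y/2)$ with $\rho\ge0$. Training converges globally for $\rho\le1$. For every $\rho>1$, Theorem 5 gives mode hopping with an unrestricted generator.

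### 4.7 Designing convergent adversarial losses

The lower edge of the band lies below the upper edge exactly when $y(f'(y)+g'(y))\le0$. Taking the midpoint of the two edges answers Question 2.

**Corollary 2.** *Let $f$ and $g$ be $C^3$. Some $h$ as in Section 3.1 gives Property 2 if and only if $f+g$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. In that case one such function is*

$$h(y)=\tfrac12\,y\,\big(g'(y)-f'(y)\big).$$

Theorem 5 of Dong and Yang assumes $f''+g''\le0$, together with $f(y^*)=g(y^*)$ and $f'(y^*)=-g'(y^*)\ne0$. Every $C^3$ pair in that class satisfies Corollary 2, even when the discriminator's objective is not concave.

For example, $f=-g=\tanh$ belongs to their class. Its band contains the single function $h(y)=-y/\cosh^2y$, which is not monotone. With this $h$, training converges globally. With the minimax choice $h=-\tanh$, training can have an attracting spurious rest point, as shown after the proof of Theorem 1.

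### 4.8 Limitations of the theoretical results

Our convergence results concern generators that learn a mixing distribution. For a single network trained by gradient descent, we obtain only Property 1, which does not exclude poor local minima of the generator. When the features move, $\Delta_t\to0$ refers to the current features, which could themselves become uninformative.

The band is a worst-case criterion, and a loss outside it may work on a particular data set. For unrestricted generators with fixed features, the band is sufficient, but we prove necessity only in the form of Theorem 5. We do not treat two-side gradient penalties, normalization of the output layer, momentum or relativistic losses.

## 5 Conclusion

We determined which generator losses are compatible with a given discriminator loss when the discriminator is limited and is learned during training. One pointwise inequality decides both the absence of spurious equilibria and global convergence. It justifies the classic nonsaturating loss without an ideal discriminator, and it excludes several losses that the ideal analysis accepts. It also supplies a convergent generator loss for every smooth pair in the class of Dong and Yang.

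## Appendix A: Proofs of Theorems

The finite counterexamples put a small mass where an inequality fails and compensate with small shifts near zero.

**Lemma 1.** *Let $a$ and $b$ be real functions, $C^1$ near $0$, with $a(0)=b(0)=0$, $a'(0)=1$ and $b'(0)=-1$. Suppose that $b\le h\le-a$ fails at $y_0$. According to which inequality fails, define*

- *(U) $\;d=h(y_0)+a(y_0)>0$, $\;P=(1-\varepsilon)\delta_u+\varepsilon\delta_{y_0}$, $\;Q=\delta_{u'}$;*
- *(L) $\;d=b(y_0)-h(y_0)>0$, $\;P=\delta_u$, $\;Q=(1-\varepsilon)\delta_{u'}+\varepsilon\delta_{y_0}$.*

*Fix $s\in[0,d)$. For small $\varepsilon>0$ there are $u,u'=O(\varepsilon)$ with $\mathbb E_P[a]+\mathbb E_Q[b]=s\varepsilon$. For any such choice,*

$$\mathbb E_Q[h]-\mathbb E_P[h]=(s-d)\varepsilon+o(\varepsilon)<0.$$

*Proof.* The equation holds at $u=u'=\varepsilon=0$, where the derivative of its left side in $u$ is $1$. The implicit function theorem gives a solution with $u'=0$ and $u=O(\varepsilon)$. For any solution,

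$$\mathbb E_Q[h]-\mathbb E_P[h]=s\varepsilon+\mathbb E_P[-a-h]+\mathbb E_Q[h-b].$$

Both $-a-h$ and $h-b$ are $o(y)$ at zero. The atoms at $u$ and $u'$ therefore contribute $o(\varepsilon)$, and the atom at $y_0$ contributes $-d\varepsilon$. ∎

### Proof of Theorem 1

Let (5) fail at a point $y_0$ that is not a kink. Apply Lemma 1 with $a(y)=yf'(y)$, $b(y)=yg'(y)$ and $s\in(0,d)$. Put $k=f$ in case (U) and $k=g$ in case (L). Since $u,u'=O(\varepsilon)$,

$$J:=\mathbb E_P[x^2f''(x)]+\mathbb E_Q[x^2g''(x)]-s\varepsilon=\varepsilon\big(y_0^2k''(y_0)-s\big)+o(\varepsilon),\tag{8}$$

and

$$\begin{aligned}
\mathbb E_P[x]-\mathbb E_Q[x]&=s\varepsilon-\mathbb E_P[x(f'(x)-1)]-\mathbb E_Q[x(g'(x)+1)]\\
&=\varepsilon\big(s-y_0(k'(y_0)-k'(0))\big)+o(\varepsilon).
\end{aligned}\tag{9}$$

Choose $s$ so that both leading coefficients are nonzero. Then fix $\varepsilon$ so small that (8) and (9) are nonzero, the inequality in Lemma 1 holds, and $u,u'$ are not kinks.

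Let the data space be the set of atoms, let $P_d=P$, and let $\phi(x)=\kappa x$ with $\kappa^2=\lambda/(s\varepsilon)$. With $v=\kappa w$ we have $D(x)=vx$, and training reads

$$\begin{aligned}
\dot v&=\kappa^2\big(\mathbb E_P[xf'(vx)]+\mathbb E_{\theta P+(1-\theta)Q}[xg'(vx)]-s\varepsilon v\big),\\
\dot\theta&=\eta\,\theta(1-\theta)\big(\mathbb E_Q[h(vx)]-\mathbb E_P[h(vx)]\big).
\end{aligned}$$

By Lemma 1, $(v,\theta)=(1,0)$ is a rest point at which the generator strictly prefers $Q$. By (9), $\Delta\ne0$ there. This proves conclusion 1.

The vector field is $C^1$ near the rest point, and its Jacobian there is triangular. One eigenvalue is $\kappa^2J\ne0$, with eigenvector along the $v$-axis. The other is $\eta(\mathbb E_Q[h]-\mathbb E_P[h])<0$. If $J<0$, the rest point is a sink. If $J>0$, it is a saddle whose stable manifold is transverse to the $v$-axis. In both cases some point with $0<\theta<1$ converges to it. This proves conclusion 2.

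If $f$ and $g$ are concave, then $J\le-s\varepsilon<0$, so the rest point is a sink. The objective $V-\frac\lambda2w^2$ is then strictly concave in $w$, so its stationary point is its unique maximizer. This proves conclusion 3.

Finally, append as features the indicators of the atoms, multiplied by $\zeta$. For $\zeta=0$ this only adds eigenvalues equal to $-\lambda$. Apply the implicit function theorem within the invariant set $\{\theta=0\}$. For small $\zeta>0$ it gives a nearby hyperbolic rest point of the same type, and all the strict inequalities above persist. ∎

For $f=\tanh$ and $g=h=-\tanh$, take $y_0=-4$. Case (U) holds with $d>0.99$, and $y_0^2f''(y_0)<0.05$. With $s=\frac12$, (8) is negative and (9) is nonzero. The spurious rest point is therefore a sink, as claimed in Section 4.7.

### Proof of Theorem 2

**Property 1.** Pair the vanishing right side of (3) with $w$. By (6) and $\alpha,\beta\ge0$,

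$$\lambda\|w\|^2\le\mathbb E_{P_d}[Df'(D)]+\mathbb E_{P_g}[Dg'(D)]\le\Gamma(D).$$

Since $P_g$ is optimal in a family that contains $P_d$, we have $\Gamma(D)\le0$. Hence $w=0$ and $r=0$. The right side of (3) then equals $\Delta$, so $\Delta=0$.

**Property 2.** Define the energy

$$\mathcal E=\tfrac12\|w\|^2+\eta^{-1}\mathrm{KL}(\theta^*\|\theta).$$

Integrating (4) against $\theta^*$ shows that the second term has derivative $-\Gamma(D)$. By (3) and (6),

$$\dot{\mathcal E}=-\mathbb E_{P_d}[\alpha(D)]-\mathbb E_{P_g}[\beta(D)]-\lambda\|w\|^2-\langle w,r\rangle\le-\lambda\|w\|^2.\tag{10}$$

Thus $w$ is bounded and $\int_0^\infty\|w\|^2dt<\infty$. In particular $D$ takes values in a fixed bounded interval. On that interval, (2) gives

$$|f'(y)-1|+|g'(y)+1|+|h(y)|\le C|y|.\tag{11}$$

Here and below, $C$ denotes constants that do not depend on time. It follows that

$$\|\dot w-\Delta\|\le C\|w\|,\qquad\Big|\partial_t\log\frac{d\theta_t}{d\theta_0}\Big|\le C\|w\|.\tag{12}$$

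Hence $w$ and $\Delta$ are Lipschitz in time. A square-integrable Lipschitz function tends to zero, so $w_t\to0$. For fixed $s>0$, integrating (12) over $[t,t+s]$ gives

$$s\|\Delta_t\|\le\|w_{t+s}-w_t\|+C\int_t^{t+s}\|w_u\|\,du+Cs^2.$$

Therefore $\limsup_t\|\Delta_t\|\le Cs$ for every $s>0$, and $\Delta_t\to0$.

**Exponential rate.** With fixed features, (12) gives $\|\dot\Delta\|\le C\|w\|$. Hence

$$\frac{d}{dt}\langle w,\Delta\rangle\ge\tfrac12\|\Delta\|^2-C\|w\|^2.$$

Put $\mathcal F=\mathcal E-c\langle w,\Delta\rangle$. Pinsker's inequality gives $\|\Delta\|^2\le2B^2\,\mathrm{KL}(\theta^*\|\theta)$. So for small $c>0$,

$$\tfrac12\mathcal E\le\mathcal F\le2\mathcal E,\qquad\dot{\mathcal F}\le-\tfrac\lambda2\|w\|^2-\tfrac c2\|\Delta\|^2.$$

The entries of $\theta_t$ are bounded away from zero, because $\mathrm{KL}(\theta^*\|\theta_t)$ is bounded and $\theta^*$ has positive entries. Affine independence then gives

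$$\mathrm{KL}(\theta^*\|\theta)\le\sum_z\frac{(\theta^*(z)-\theta(z))^2}{\theta(z)}\le C\|\Delta\|^2.$$

Thus $\dot{\mathcal F}\le-\mathcal F/C$, and $\mathcal E$ decays exponentially. ∎

### Proof of Theorem 3

**Part 1.** Identity (10) holds with $\lambda=0$. So $w$ is bounded, (11) and (12) hold, and

$$\int_0^\infty\big(\mathbb E_{P_d}[\alpha(D)]+\mathbb E_{P_g}[\beta(D)]\big)\,dt<\infty.$$

Let $m(t)=\mathbb E_{P_d}|D_t|+\mathbb E_{P_{g,t}}|D_t|$. By (12), $m$ and $\Delta$ are Lipschitz in time. The functions $\alpha$ and $\beta$ are continuous and positive away from zero. For each $\varepsilon>0$ we therefore have $|y|\le\varepsilon+C_\varepsilon\min(\alpha(y),\beta(y))$ on the range of $D$. Hence $\int_0^\infty(m-2\varepsilon)_+\,dt<\infty$ for every $\varepsilon>0$, and $m(t)\to0$.

Fix $s>0$. By (12), $P_{g,t}\le e^{Cs}P_{g,t+s}$ as measures. Thus

$$|\langle\Delta_t,w_{t+s}\rangle|=\big|\mathbb E_{P_d}[D_{t+s}]-\mathbb E_{P_{g,t}}[D_{t+s}]\big|\le e^{Cs}m(t+s)\to0.$$

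Likewise $|\langle\Delta_t,w_t\rangle|\le m(t)\to0$. On the other hand, (11) gives $\|\dot w-\Delta\|\le Cm$, so

$$\langle\Delta_t,w_{t+s}-w_t\rangle\ge s\|\Delta_t\|^2-Cs^2-o(1).$$

Hence $\limsup_t\|\Delta_t\|^2\le Cs$ for every $s>0$.

**Part 2.** By continuity, (5) fails at a point $y_0$ that is not a kink of $h$. Use Lemma 1 with $a(y)=yf'(y)$, $b(y)=yg'(y)$ and $s=0$, choosing $u,u'$ to solve both

$$\mathbb E_P[xf'(x)]+\mathbb E_Q[xg'(x)]=0\quad\text{and}\quad\mathbb E_P[f'(x)]+\mathbb E_Q[g'(x)]=0.$$

At $u=u'=\varepsilon=0$ both equations hold, and the Jacobian determinant in $(u,u')$ is $f''(0)+g''(0)\ne0$. So there is a solution with $u,u'=O(\varepsilon)$.

Take $P_d=P$ and $\phi(x)=(x,1)$. The two equations say that $D(x)=x$ is stationary against $Q$. There are at least two distinct atoms, so $V$ has a negative definite Hessian in $w$. Hence this $D$ is the unique best response. By Lemma 1 the generator strictly prefers $Q$. The Jacobian of training is block triangular, and its diagonal blocks are this Hessian and the number $\eta(\mathbb E_Q[h]-\mathbb E_P[h])<0$. The rest point is therefore a sink. Strict concavity makes the first line of (9) positive, so $\Delta\ne0$. ∎

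### Proof of Theorem 4

Let $M$ bound $|f'|$ and $|g'|$. By induction $\|w_t\|\le2MB/\lambda$, so (11) applies and $\|w_{t+1}-w_t\|\le C\gamma$. Let $\theta^*$ give the nearest mixture, define $\mathcal E_t$ as before, and write $\mathbb E_t$ for expectation given the past.

Put $\ell(z)=h(D_t(\tilde x_z))$, so that $|\ell(z)|\le C\|w_t\|$. Hoeffding's lemma gives

$$\mathrm{KL}(\theta^*\|\theta_{t+1})-\mathrm{KL}(\theta^*\|\theta_t)=\gamma\eta\langle\theta^*,\ell\rangle+\log\sum_z\theta_t(z)e^{-\gamma\eta\ell(z)}\le\gamma\eta\langle\theta^*-\theta_t,\ell\rangle+C\gamma^2.$$

Also $\mathbb E_t\langle\theta^*-\theta_t,\ell\rangle\le-\Gamma(D_t)+C\tau\|w_t\|$. Expanding $\|w_{t+1}\|^2$ and using (6), we obtain

$$\begin{aligned}
\mathbb E_t\mathcal E_{t+1}-\mathcal E_t&\le-\gamma\lambda\|w_t\|^2+C\gamma\tau\|w_t\|+C\gamma^2\\
&\le-\tfrac12\gamma\lambda\|w_t\|^2+C\gamma(\tau^2+\gamma).
\end{aligned}$$

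Since $\mathcal E_0\le\eta^{-1}\log N$, summation yields

$$\gamma\sum_{t<T}\mathbb E\|w_t\|^2\le C\log N+C\gamma T(\tau^2+\gamma).\tag{13}$$

The updates of $\theta$ and $\phi$ give $\|\Delta_{t+1}-\Delta_t\|\le C\gamma\|w_t\|$. By (11), $\|\mathbb E_t[w_{t+1}-w_t]-\gamma\Delta_t\|\le C\gamma\|w_t\|$. Therefore

$$\mathbb E_t\langle w_{t+1},\Delta_{t+1}\rangle-\langle w_t,\Delta_t\rangle\ge\tfrac12\gamma\|\Delta_t\|^2-C\gamma\|w_t\|^2-C\gamma^2.$$

Take expectations and sum over $t<T$. The left side telescopes to a bounded quantity, and (13) gives the claim. ∎

### Proof of Theorem 5

Parametrize the circle by the angle $x$, identify the plane with $\mathbb C$, and take $\phi(x)=\kappa e^{ix}$ with $\kappa>0$ to be chosen. Write $\operatorname{avg}$ for the uniform average over $x$.

For small $b>0$, the activation functions are $C^2$ on $[-b,b]$, with $g'<0$ and $h'<0$ there. Put $Y(x)=b\cos x$, and define $\bar y\in(-b,b)$ by $h(\bar y)=\operatorname{avg}h(Y)$. Taylor expansion gives $\bar y=-h''(0)b^2/4+o(b^2)$, and hence

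$$S:=\operatorname{avg}[Yf'(Y)]+\bar y\,g'(\bar y)=\tfrac14\big(2f''(0)+h''(0)\big)b^2+o(b^2).$$

Fix $b$ so small that $S>0$.

The function $H(x)=\int_0^x\big(h(Y(u))-h(\bar y)\big)\,du$ is periodic. It increases exactly on the arc where $Y<\bar y$, which is centered at $\pi$. So it has a unique maximum on the circle, at a point $x_0$ with $b\cos x_0=\bar y$ and $\sin x_0<0$. For $\nu>0$, let $q_\nu$ be the probability density proportional to $e^{\nu H}$, and put

$$Z(\nu)=\operatorname{avg}[f'(Y)e^{ix}]+\int q_\nu\,g'(Y)e^{ix}\,dx.$$

The first term is real by symmetry. As $\nu\to\infty$, $q_\nu$ concentrates at $x_0$, so

$$Z(\nu)\to S/b+i\,g'(\bar y)\sin x_0.$$

This limit has positive real and imaginary parts. For large $\nu$ we can therefore define positive numbers

$$c=\lambda\,\frac{\operatorname{Im}Z(\nu)}{\operatorname{Re}Z(\nu)},\qquad\kappa^2=\frac{\lambda b}{\operatorname{Re}Z(\nu)},\qquad\eta=\nu c.$$

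The number $\eta$ depends continuously on $\nu$ and tends to infinity, so it takes every sufficiently large value.

Set $w_t=(b/\kappa)e^{ict}$, and let the model density be $q_\nu(x-ct)$. Then $D_t(x)=Y(x-ct)$. Equation (3) with $r=0$ reduces to $(\lambda+ic)b=\kappa^2Z(\nu)$, which holds by construction.

For (4), note that $\int q_\nu H'=\nu^{-1}\int q_\nu'=0$, so $\mathbb E_{P_g}[h(D)]=h(\bar y)$. Consequently

$$\partial_t\log q_\nu(x-ct)=-c\nu H'(x-ct)=-\eta\big(h(D_t(x))-\mathbb E_{P_g}[h(D)]\big).$$

The density $q_\nu$ is positive and continuous, so the initialization is admissible.

Finally, $\|\Delta_t\|=\kappa\,|\int q_\nu e^{ix}dx|$ does not depend on $t$. It is positive for large $\nu$, because the integral tends to $e^{ix_0}$. ∎

### Proof of Theorem 6

If $g\le h\le-f$, then $\Gamma(D)\ge V(D)$ for every $D$, which gives the implication. Otherwise, apply Lemma 1 with $a=f$, $b=g$ and $s=d/2$. On the set of atoms, take $P_d=P$, $P_g=Q$ and $D(x)=x$. Then $V(D)=s\varepsilon>0$ and $\Gamma(D)<0$. ∎
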